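# When is a random inequality worth half of a random equality?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random duality bounds a program with $m_1$ Gaussian equalities and $m_2$ Gaussian inequalities by an auxiliary program that sees only $m_1+m_2/2$. Whenever the bound is exact, an inequality is therefore worth half of an equality. We prove a converse that needs neither convexity nor strong duality. For every Lipschitz objective on the sphere, $2m$ inequalities asymptotically cost no more than $(1-\theta)m$ equalities together with an auxiliary constraint of weight $(\theta+C\theta^3)m$. Consequently, the error of the random duality bound is at most a constant times $\Gamma^{2/3}$, where $\Gamma$ is the largest saving obtained by trading equalities for twice as many inequalities inside a spherical cap. For separable objectives no cap is needed: either random duality is exact, or an inequality is worth strictly less than half of an equality.

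**Index Terms: Linear constraints; random duality; non-convex programs.**

## 1 Introduction

The programs considered in this paper have the form
$$\min_{\|x\|=1} f(x)\quad\text{subject to}\quad Ax=0,\quad Bx\le 0. \tag{1}$$
Here $A$ is $m_1\times n$, $B$ is $m_2\times n$, all entries are independent standard normals, and $m_i=\lfloor\alpha_i n\rfloor$. The objective $f=f_n$ is any 1-Lipschitz function on the unit sphere, shifted to take values in $[0,2]$. A program over the unit ball reduces to (1) on replacing $f(x)$ by $\min_{0\le r\le1}f(rx)$.

Stojnic [1] bounded (1) from below by replacing all the linear constraints with the single *auxiliary constraint* $g^Tx+\sqrt{m_1+m_2/2}\,\|x\|\le0$, where $g$ is a standard normal vector. He also showed that the bound is asymptotically exact under strong duality. When it is exact, the value of (1) depends on the constraints only through $m_1+m_2/2$.

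We ask whether the implication can be reversed. Suppose we know only that $m$ equalities and $2m$ inequalities give the same value. Must that value be the one predicted by random duality?

To answer this we allow all three kinds of constraints at once:
$$\xi(\alpha_1,\alpha_2,\alpha_0)=\min_{\|x\|=1}f(x)\quad\text{subject to}\quad Ax=0,\quad Bx\le0,\quad g^Tx+\sqrt{\alpha_0n}\le0. \tag{2}$$
The last constraint confines $x$ to a spherical cap independent of $A$ and $B$. It is omitted when its *weight* $\alpha_0$ is zero. An infeasible program is given the value 2. We write $\Xi=E\xi$, or $\Xi_n$ when the dimension matters. The *load* $\bar\alpha=\alpha_1+\alpha_2/2+\alpha_0$ is always assumed to be below 1. For $\alpha\in(0,1)$ we say that, as $n\to\infty$,

- the *half rule holds* at load $\alpha$ if $\Xi(\alpha,0,0)-\Xi(0,2\alpha,0)\to0$;
- *random duality is exact* at load $\alpha$ if $\Xi(\alpha,0,0)-\Xi(0,0,\alpha)\to0$.

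By Theorem 1 below, these extreme cases control every mixture of equalities and inequalities of that load.

Theorem 1 is the main tool. It states that for every $f$ and every $\theta\in[0,1]$,
$$\Xi(0,2\alpha,0)\le\Xi\big((1-\theta)\alpha,\,0,\,(\theta+C\theta^3)\alpha\big)+o(1).$$
If equalities cost more than auxiliary weight, the right side saves an amount linear in $\theta$ and pays only a cubic surcharge. Theorem 2 deduces that random duality is exact if and only if the half rule holds inside the caps of (2), with a quantitative estimate. Theorem 3 removes the caps for separable objectives. An example shows that they cannot be removed in general.

We mention only the closest earlier work. The lower bound of [1] rests on Gordon's theorem [2]. Exactness is known under strong duality or convexity [1, 3, 4], and for separable non-convex problems under a stability condition [5]. For convex problems the factor one half goes back to Cover [6] and is explained by the statistical dimension [7]; see also the counting identity in [8, Section 8]. These results lead from a hypothesis on $f$ to an exact formula, and from there to the half rule. We know of no result in the opposite direction. The case $\theta=0$ of Theorem 1 is not the new point, as it can also be obtained by the sign-flipping argument behind the reverse Sauer inequality [9].

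Our proofs use the cavity method [10], Panchenko's ultrametricity theorem [11, 12], and the stochastic control form of the Parisi functional [13, 14]. The same functional appears in the study of perceptrons [15], where martingale controls are used algorithmically in [16].

In Section 2 we attach a price to each kind of constraint and show that inequalities between prices give inequalities between programs. In Section 3 we bound the price of an inequality constraint. Section 4 treats general objectives, Section 5 treats separable ones and gives an example, and Section 6 concludes.

## 2 Pricing random constraints

Throughout, $o(1)$ refers to $n\to\infty$ with all other parameters fixed. "With high probability" means with probability $1-o(1)$, and $Z$ is a standard normal variable.

### 2.1 Softening strategy

We first replace the constraints by a sum of independent penalties. Let $m_0=\alpha_0n$, and let $G$ be the matrix obtained by stacking $A$, $B$ and $g^T$. Let $Y$ be the set of $y=(\nu,\lambda,\mu)$ with $\lambda\ge0$, $\mu\ge0$ and $\|y\|\le1$. The violation of the constraints at $x\in\mathbb R^n$ is
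$$V(x)=\max_{y\in Y}\big(y^TGx+\mu\sqrt{m_0}\|x\|\big)=\Big(\|Ax\|^2+\|(Bx)_+\|^2+(g^Tx+\sqrt{m_0}\|x\|)_+^2\Big)^{1/2}.$$
Put
$$\varsigma=\min_{y\in Y,\ \|y\|=1}\big(\|G^Ty\|-\mu\sqrt{m_0}\big).$$
With $h$ a standard normal vector, Gordon's theorem [2] gives
$$E\varsigma\ge E\|g\|-E\max_{y\in Y}\big(h^Ty+\mu\sqrt{m_0}\big)=(1-\sqrt{\bar\alpha}-o(1))\sqrt n.$$
Since $\varsigma$ is 1-Lipschitz in $G$, the same lower bound holds for $\varsigma$ itself with high probability.

Suppose $\varsigma>0$. By the minimax theorem,
$$\min_{\|z\|\le1}\max_{y\in Y}\big(y^TGz+\mu\sqrt{m_0}\big)=0.$$
So (2) is feasible if $\alpha_0>0$. For $\alpha_0=0$, feasibility with high probability follows by raising $\alpha_0$ slightly. The minimax theorem also gives, for $r\ge0$,
$$\min_{\|z\|\le r}V(x+z)\le\max_{y\in Y}\Big(y^TGx+\mu\sqrt{m_0}\|x\|-r\big(\|G^Ty\|-\mu\sqrt{m_0}\big)\Big)\le(V(x)-r\varsigma)_+ .$$
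Thus $x$ is within $V(x)/\varsigma$ of the cone $\{V=0\}$. Normalizing the nearby point at most doubles this distance, so
$$\xi\le f(x)+2V(x)/\varsigma\qquad\text{for every unit vector }x. \tag{3}$$
(If the nearby point is $0$, the right side is at least 2.)

For $\rho>0$ define $\xi_\rho=\min_{\|x\|=1}\big(f(x)+\rho V(x)^2/2n\big)$. By (3), with high probability,
$$\xi_\rho\le\xi\le\xi_\rho+\frac{2n}{\rho\varsigma^2}. \tag{4}$$
The variable $\xi_\rho$ is bounded in $L^2$, and $\sqrt{\xi_\rho}$ is $\sqrt{\rho/2n}$-Lipschitz in $G$. In particular $\xi-\Xi\to0$ in probability, so nothing is lost by working with expectations.

Next we split the auxiliary constraint into independent pieces. Fix a large $k$, let $N=m_0/k$, and write $g=N^{-1/2}\sum_{i\le N}g_i$ with independent standard normal vectors $g_i$. By convexity, for every $x$,
$$(g^Tx+\sqrt{m_0})_+^2\le\sum_{i\le N}(g_i^Tx+\sqrt k)_+^2. \tag{5}$$
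Conversely, let $x$ be a unit vector depending only on $A,B,g$. Given these, $g_i^Tx-g^Tx/\sqrt N$ is centered with variance at most 1. The derivative of $z_+^2$ is 2-Lipschitz, so the expectations of the two sides of (5) differ by at most $N$.

Call $u:\mathbb R^K\to[0,\infty)$ a *potential* if $\sqrt u$ is Lipschitz. Given potentials $u_j$ and rates $r_j\ge0$, put
$$H(x)=nf(x)+\sum_j\sum_{i\le r_jn}u_j(G_{ji}x),\qquad \mathcal E(r)=\frac1nE\min_{\|x\|=1}H(x),$$
where the $G_{ji}$ are independent standard normal matrices with $n$ columns and the appropriate numbers of rows. One extra term changes $\mathcal E$ by $O(1/n)$, so we ignore rounding. The potentials that describe (2) are
$$u_1(z)=\tfrac\rho2z^2,\qquad u_2(z)=\tfrac\rho2z_+^2,\qquad u_0(z)=\tfrac\rho2(z+\sqrt k)_+^2 .$$

**Lemma 1.** *Give $u_1,u_2,u_0$ the rates $\alpha_1,\alpha_2,\alpha_0/k$. Then*
$$|\Xi(\alpha_1,\alpha_2,\alpha_0)-\mathcal E|\le\frac{2}{\rho(1-\sqrt{\bar\alpha})^2}+\frac{\rho}{2k}+o(1).$$

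*Proof.* Inequality (5), together with its converse at the minimizer of $\xi_\rho$, gives $E\xi_\rho\le\mathcal E\le E\xi_\rho+\rho/2k$. Now use (4). ∎

### 2.2 Comparison strategy

Let $\gamma:[0,1]\to[0,\infty)$ be a nondecreasing step function and $W$ a standard Brownian motion in $\mathbb R^K$. Set $\Phi(1,\cdot)=u$. On an interval $[t,t')$ on which $\gamma$ equals $\gamma_*$, set
$$\Phi(t,z)=-\gamma_*^{-1}\log E\exp\big(-\gamma_*\Phi(t',z+W_{t'}-W_t)\big),$$
read as a plain expectation if $\gamma_*=0$. The *price* of $u$ is $p(u,\gamma)=\Phi(0,0)$.

The recursion keeps $\sqrt\Phi$ Lipschitz, and $\partial_t\Phi+\frac12\Delta\Phi=\frac\gamma2\|\nabla\Phi\|^2$. Itô's formula therefore gives the standard representation [13, 14]
$$p(u,\gamma)=\min_vE\Big[u\Big(W_1-\int_0^1\gamma v\,dt\Big)+\frac12\int_0^1\gamma\|v\|^2dt\Big], \tag{6}$$
where $v$ ranges over adapted square-integrable controls. Indeed, the cost of $v$ exceeds $\Phi(0,0)$ by $\frac12E\int\gamma\|v-\nabla\Phi\|^2dt$, with $\nabla\Phi$ evaluated along the controlled path.

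We need three facts from [12]. Let $\mathsf g_q$, $q\ge1$, be independent centered Gaussian fields on the sphere with covariances $(x^Tx')^q$. For $\beta>0$ and $c=(c_q)$, put
$$\mathcal Z=\int\exp\Big(-\beta H(x)+n^{2/5}\sum_q2^{-q}c_q\mathsf g_q(x)\Big)dx,$$
with $dx$ the uniform probability measure on the sphere. Let $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2,\dots$ from the corresponding Gibbs measure, and let $R_{ll'}=(x^l)^Tx^{l'}$.

**Lemma 2** ([12], Theorems 3.2, 2.13–2.17 and 2.9).

*(a) Suppose $\operatorname{Var}\log\mathcal Z=O(n)$ uniformly over $c\in[0,3]^{\mathbb N}$. For $d\ge2$, $q\ge1$ and a bounded function $\psi$ of $(R_{ll'})_{l,l'\le d}$, the Ghirlanda–Guerra defect*
$$\Big|d\,E\langle\psi R_{1,d+1}^q\rangle-E\langle\psi\rangle E\langle R_{12}^q\rangle-\sum_{l=2}^dE\langle\psi R_{1l}^q\rangle\Big|$$
*tends to zero on average over independent $c_q$ uniform on $[1,2]$.*

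*(b) Suppose these defects tend to zero for all monomials $\psi$ and $(R_{ll'})_{l<l'}$ converges in law. Then the limit is also a limit in law of overlap arrays of Ruelle cascades, with finitely supported overlap laws $\zeta_i$ on $[0,1]$.*

*(c) Let such a cascade have weights $\omega_a$, overlap law $\zeta$ and largest overlap $q_*$. Let $z_a\in\mathbb R^K$ have independent centered Gaussian coordinates whose covariances are the overlaps, and let $z$ be an independent standard normal vector. Then, with $\gamma(t)=\beta\zeta([0,t])$,*
$$-\beta^{-1}E\log\sum_a\omega_aE_z\,e^{-\beta u(z_a+\sqrt{1-q_*}\,z)}=p(u,\gamma).$$

Part (a) is stated in [12] for the hypercube. Its proof uses only that all configurations have the same norm.

Now consider two rate vectors $r$ and $r'$ such that
$$\sum_j(r_j-r_j')\,p(u_j,\gamma)\le e\qquad\text{for every }\gamma. \tag{7}$$
For $t\in[0,1]$, let the number of terms of type $j$ in $H$ be Poisson with mean $n(r_j'+t(r_j-r_j'))$. Put $F_n(t)=-(\beta n)^{-1}E\log\mathcal Z$, averaging over $c$ as well.

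Adding an independent term $u(Gx)$ to $H$ lowers $\log\mathcal Z$ by
$$-\log\langle e^{-\beta u(Gx)}\rangle\in\big[0,\ \beta\langle u(Gx)\rangle\big], \tag{8}$$
and the right endpoint is bounded in $L^2$. The Poisson and Gaussian Poincaré inequalities then give $\operatorname{Var}\log\mathcal Z=O(n)$, so Lemma 2(a) applies. Differentiating the Poisson weights gives
$$F_n'(t)=E_c\sum_j(r_j-r_j')\,\pi_j,\qquad \pi_j=-\beta^{-1}E\log\langle e^{-\beta u_j(G_jx)}\rangle,$$
where $G_j$ is a fresh standard normal matrix. By (8), the $\pi_j$ are uniformly bounded.

We claim that $\limsup_nF_n'(t)\le e$ for each $t$. Suppose not. Then, along a subsequence, $\sum_j(r_j-r_j')\pi_j\ge e'$ for some $e'>e$ on a set of $c$ whose probability is bounded away from zero. By Lemma 2(a), we can choose $c$ in this set so that all the defects tend to zero. Pass to a further subsequence along which the overlap array converges.

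Let $S=\langle e^{-\beta u_j(G_jx)}\rangle\in(0,1]$. Given the samples $x^l$, the vectors $G_jx^l$ are Gaussian with covariances determined by the overlaps. Hence each moment of $S$ is the expectation of a fixed continuous function of finitely many overlaps. The same functions give the moments of the cascade sum in Lemma 2(c). Also, $\log S$ and its cascade analogue are bounded in $L^2$, as in (8). Parts (b) and (c) therefore give
$$\lim_n\pi_j=\lim_ip(u_j,\gamma_i),$$
with the same sequence $\gamma_i$ for all $j$. This contradicts (7) and proves the claim. Fatou's lemma now yields $F_n(1)\le F_n(0)+e+o(1)$.

It remains to return to $\mathcal E$. Removing the Gaussian fields changes $F_n$ by $O(n^{-1/5})$, by Jensen's inequality. Replacing the Poisson counts by their means changes it by $O(n^{-1/2})$, by (8). The Lipschitz constant of $H/n$ on the sphere has bounded expectation, and a ball of radius $\epsilon\le1$ has measure at least $(\epsilon/3)^n$. So $F_n(1)$ and $F_n(0)$ are within $O(\epsilon)+\beta^{-1}\log(3/\epsilon)+o(1)$ of $\mathcal E(r)$ and $\mathcal E(r')$, respectively.

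**Lemma 3.** *If (7) holds, then $\mathcal E(r)\le\mathcal E(r')+e+o(1)$ for every sequence of objectives.*

*Proof.* In the last estimate let $n\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$. ∎

## 3 The price of an inequality

Fix $\rho$ and $\gamma$, and put
$$\chi(t)=\frac1\rho+\int_t^1\gamma,\qquad p_0=\frac1{2\chi(0)},\qquad p_1=p(u_1,\gamma),\qquad p_2=p(u_2,\gamma).$$
The function $\chi$ is positive, nonincreasing and concave. For $u_1$ the recursion is solved by $\Phi(t,z)=z^2/2\chi(t)+\frac12\int_t^1\chi^{-1}$. Hence
$$p_1=\frac12\int_0^1\frac{dt}{\chi(t)}\ge p_0 .$$

Minimizing in (6) separately for each path, without adaptedness, gives
$$p_2\ge p_0E(W_1)_+^2,\qquad p(u_0,\gamma)\ge p_0E(W_1+\sqrt k)_+^2\ge kp_0.$$
The constant control $v=\sqrt k/\chi(0)$ gives $p(u_0,\gamma)\le kp_0+\rho/2$. Thus
$$p_0\le2p_2,\qquad p_0\le\frac{p(u_0,\gamma)}k\le p_0+\frac\rho{2k}. \tag{9}$$
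So $p_0$ is the price of a unit of auxiliary weight.

### 3.1 Upper-bounding strategy

Let $\Theta=E\Theta+\int_0^1\sigma_t\,dW_t$ be any square-integrable functional of a scalar Brownian motion. Use the control
$$v_t=\frac{E\Theta}{\chi(0)}+\int_0^t\frac{\sigma_s}{\chi(s)}dW_s .$$
Integrating $\chi v$ and $\chi\,Ev^2$ by parts gives
$$\int_0^1\gamma v\,dt+\frac{v_1}\rho=\Theta, \tag{10}$$
$$\frac12E\Big[\int_0^1\gamma v^2dt+\frac{v_1^2}\rho\Big]=(E\Theta)^2p_0+\frac12\int_0^1\frac{E\sigma_t^2}{\chi(t)}dt\ \le\ p_0\,E\Theta^2+(p_1-p_0)\sup_tE\sigma_t^2 . \tag{11}$$
The inequality uses $E\Theta^2=(E\Theta)^2+\int E\sigma_t^2\,dt$ and $\chi\le\chi(0)$.

If $\Theta\ge W_1$, then (10) gives $u_2(W_1-\int\gamma v)\le v_1^2/2\rho$. In that case (11) bounds $p_2$. The choice $\Theta=(W_1)_+$ has $E\Theta^2=\frac12$ and $E\sigma_t^2\le\frac12$, which gives $2p_2\le p_1$.

We now lower $E\sigma_t^2$ at first order in a small parameter $\kappa$, while raising $E\Theta^2$ only at third order. Take $\kappa\le1/2$, put $s=1-\kappa^2$, and set
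$$\Theta=\max\{W_1,\ \psi(W_s)\},\qquad\psi(z)=\min\{z_+,\kappa\}.$$
Write $\phi_s$ for the density of $W_s$ and $Q(y)=P(Z>y)$.

The variable $\Theta$ differs from $(W_1)_+$ only if $W_s>0$ and $W_1<\kappa$. On that event $0\le\Theta\le\kappa$. Its probability is at most
$$P\big(0<W_s<\kappa+|W_1-W_s|\big)\le2\kappa\phi_s(0)\le\kappa.$$
Therefore
$$E\Theta^2\le\tfrac12+\kappa^3. \tag{12}$$

For $t>s$, Clark's formula gives $\sigma_t=P(W_1>\psi(W_s)\mid\mathcal F_t)$, where $\mathcal F_t$ is the Brownian filtration. Hence
$$E\sigma_t^2\le\tfrac12-P(0<W_1\le\kappa<W_s)=\tfrac12-\kappa\int_0^\infty\phi_s(\kappa+\kappa y)\big(Q(y)-Q(1+y)\big)dy .$$
As $\kappa\to0$, the integral tends to $(2\pi)^{-1/2}\int_0^1Q>0.12$.

For $t<s$, we have $\sigma_t=E[J'(W_s)\mid\mathcal F_t]$, where $J(z)=E\max\{z+\kappa Z,\psi(z)\}$. The derivative is
$$J'(z)=\begin{cases}Q(-z/\kappa),&z<0,\\ 1,&0<z<\kappa,\\ 1-Q(z/\kappa-1),&z>\kappa.\end{cases}$$
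Hence
$$E\sigma_t^2\le EJ'(W_s)^2=\tfrac12-\kappa\int_0^\infty\Big(\big(2Q(y)-Q(y)^2\big)\phi_s(\kappa+\kappa y)-Q(y)^2\phi_s(\kappa y)\Big)dy .$$
This integral tends to $(2\pi)^{-1/2}\int_0^\infty2Q(1-Q)=1/(\pi\sqrt2)>0.22$.

So $\sup_tE\sigma_t^2\le\frac12-\kappa/10$ for all $\kappa$ below a universal threshold. Setting $\theta=\kappa/5$ in (11) and (12), we obtain
$$2p_2\le(1-\theta)p_1+(\theta+250\,\theta^3)p_0\qquad(0\le\theta\le\theta_0), \tag{13}$$
with $\theta_0>0$ universal.

For larger $\theta$ a crude bound suffices. Take $\Theta=\max_{t\le1}W_t$, so that $(E\Theta)^2=2/\pi$. Here $\sigma_t$ is the conditional probability that the maximum is attained after time $t$. The arcsine law gives $E\sigma_t^2\le E\sigma_t\le\sqrt{1-t}$. Concavity gives $\chi(t)\ge(1-t)\chi(0)$. The equality in (11) then yields
$$p_2\le(2/\pi+2)p_0\le3p_0. \tag{14}$$

**Theorem 1** (Comparison). *There is a universal constant $C$ with the following property. Let $f_n$ be any 1-Lipschitz objectives, let $\alpha_1,\alpha_2,\alpha_0,\delta\ge0$, and let $\theta\in[0,1]$. If the triples below have load less than 1, then*
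$$\Xi(\alpha_1,\alpha_2,\alpha_0+\delta)\le\Xi(\alpha_1,\alpha_2+2\delta,\alpha_0)+o(1), \tag{15}$$
$$\Xi(\alpha_1,\alpha_2+2\delta,\alpha_0)\le\Xi\big(\alpha_1+(1-\theta)\delta,\ \alpha_2,\ \alpha_0+(\theta+C\theta^3)\delta\big)+o(1). \tag{16}$$

*Proof.* Let $C=\max\{250,6/\theta_0^3\}$. By (9), (13) and (14),
$$p_0\le2p_2\le(1-\theta)p_1+(\theta+C\theta^3)p_0$$
for all $\rho$, $\gamma$ and $\theta$. By the second part of (9), each of these two inequalities gives (7) for the rates of Lemma 1, with $e=\rho/2k$. Apply Lemmas 3 and 1, and let $k\to\infty$ and then $\rho\to\infty$. ∎

Inequality (15) is the lower bound of [1], applied to some of the constraints. The new statement is (16).

**Remark.** The exponent 3 in (13) is optimal. Take $\rho=2$ and $\gamma=(2\tau)^{-1}\mathbf 1_{[1-\tau,1]}$. Then $p_0=\frac12$ and $p_1-p_0=(\log2-\frac12)\tau$. Put
$$b(w)=Ee^{-(w+Z)_+^2/2},\qquad b_0(w)=2^{-1/2}e^{-w^2/4}.$$
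For $w\ge0$ we have $b(-w)\le1$ and $b(w)\le b_0(w)+Q(w)\le b_0(w)(1+e^{-w^2/4})$. With $w=W_{1-\tau}/\sqrt\tau$, the recursion gives
$$p_1-2p_2=2\tau E\log\frac{b(w)b(-w)}{b_0(w)}\le2\tau Ee^{-w^2/4}=O(\tau^{3/2}).$$
Taking $\tau$ to be a small multiple of $\theta^2$ makes $2p_2-(1-\theta)p_1-\theta p_0$ at least a positive multiple of $\theta^3$.

## 4 General objectives: the half rule inside caps

Fix $\alpha\in(0,1)$. For $0\le t\le\alpha$ put
$$h_n(t)=\Xi(\alpha-t,0,t),\qquad\Gamma_n(t)=\Xi(\alpha-t,0,t)-\Xi(0,2(\alpha-t),t).$$
Then $h_n(0)-h_n(\alpha)$ is the error of the random duality bound. The quantity $\Gamma_n(t)$ is the saving from trading all equalities for twice as many inequalities, inside the cap of weight $t$. Theorem 1 with $\theta=0$ gives
$$-o(1)\le\Gamma_n(t)\le h_n(0)-h_n(\alpha)+o(1). \tag{17}$$

For the reverse direction take $t<t'\le\alpha$. Apply (16) with $\delta=\alpha-t$ and $\theta=(t'-t)/(\alpha-t)$ to get
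$$\Xi(0,2(\alpha-t),t)\le\Xi(\alpha-t',0,t'+\varepsilon)+o(1),\qquad\varepsilon=\frac{C(t'-t)^3}{(\alpha-t)^2}.$$
We use this only when $\varepsilon\le(1-\alpha)/2$.

The projection of $g$ on $\ker A$ has squared length $(1-\alpha+t'+o(1))n$ with high probability. So the feasible sets for the weights $t'$ and $t'+\varepsilon$ are concentric caps in the unit sphere of $\ker A$. Up to $o(1)$, their angular radii differ by
$$\int_{\sqrt{t'}}^{\sqrt{t'+\varepsilon}}\frac{dy}{\sqrt{1-\alpha+t'-y^2}}\le\frac{\varepsilon}{\sqrt{t'(1-\alpha)}} .$$
Since $f$ is 1-Lipschitz, it follows that
$$h_n(t)-h_n(t')\le\Gamma_n(t)+\frac{\varepsilon}{\sqrt{t'(1-\alpha)}}+o(1). \tag{18}$$
In particular, for small $t$,
$$h_n(0)-h_n(t)\le\Gamma_n(0)+O(t^{5/2})+o(1), \tag{19}$$
with an implied constant depending only on $\alpha$. Thus the half rule alone makes random duality almost exact when it is applied to a small fraction of the constraints.

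To cover all the constraints, take $t_j=\alpha-\alpha(1-j/N)^3$ for $0\le j\le N$. Then
$$t_{j+1}-t_j\le\frac{3\alpha(1-j/N)^2}{N},\qquad t_{j+1}\ge\frac{\alpha(j+1)}N.$$
Each step has $\varepsilon\le27C/N^3$, which is admissible once $N\ge N_0(\alpha)$. Summing (18) gives
$$h_n(0)-h_n(\alpha)\le\sum_{j<N}\Gamma_n(t_j)+\frac{54\,C}{N^2\sqrt{\alpha(1-\alpha)}}+o(1). \tag{20}$$

**Theorem 2** (Converse inside caps). *Let $f_n$ be any 1-Lipschitz objectives and let $\alpha\in(0,1)$. Put*
$$\Delta=\limsup_n\big(\Xi(\alpha,0,0)-\Xi(0,0,\alpha)\big),\qquad\Gamma=\sup_{0\le t\le\alpha}\ \limsup_n\Gamma_n(t).$$
*Then*
$$0\le\Gamma\le\Delta\le C_\alpha\,\Gamma^{2/3},$$
*where $C_\alpha$ depends only on $\alpha$. In particular, random duality is exact at load $\alpha$ if and only if $\Gamma_n(t)\to0$ for every $t\in[0,\alpha]$.*

*Proof.* The first two inequalities follow from (17). By (20), $\Delta\le N\Gamma+O(N^{-2})$ for every $N\ge N_0(\alpha)$. If $\Gamma=0$, let $N\to\infty$. Otherwise take $N=\max\{N_0,\lceil\Gamma^{-1/3}\rceil\}$ and use $\Gamma\le2$. ∎

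## 5 Separable objectives: the half rule alone

We now take
$$f_n(x)=\frac1n\sum_{i=1}^nf_0(\sqrt n\,x_i), \tag{21}$$
where $f_0$ is any 1-Lipschitz function, shifted so that $f_0(0)=1$. Then $f_n$ is 1-Lipschitz and takes values in $[0,2]$ on the sphere. The idea is that a new coordinate can be rewritten as a new constraint, and therefore also has a price.

### 5.1 Turning coordinates into constraints

Fix $\alpha\in(0,1)$. Call $\eta:\mathbb R\to\mathbb R$ *admissible* if it is Lipschitz, $E\eta(Z)^2=1$ and $EZ\eta(Z)>\sqrt\alpha$. We first check that
$$\liminf_n\Xi(0,0,\alpha)\ge\inf_{\eta\text{ admissible}}Ef_0(\eta(Z)). \tag{22}$$

Let $x$ satisfy the auxiliary constraint. Let $\eta_0$ be the nondecreasing function for which $\eta_0(Z)$ has the empirical law of the numbers $\sqrt nx_i$. Then $E\eta_0(Z)^2=1$ and $Ef_0(\eta_0(Z))=f_n(x)$. The empirical law of the entries of $-g$ tends to the normal law in quadratic Wasserstein distance. So the rearrangement inequality gives $EZ\eta_0(Z)\ge\sqrt\alpha-o(1)$ with high probability, uniformly in $x$. Rotate $\eta_0(Z)$ slightly towards $Z$ in $L^2$, approximate it by a Lipschitz function, and normalize. This produces an admissible $\eta$ at $L^2$ distance $o(1)$, which proves (22).

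Now fix an admissible $\eta$. Let $L\ge1$ be a Lipschitz constant of $z\mapsto z-\sqrt\alpha\,\eta(z)$, and put
$$\Theta=W_1-\sqrt\alpha\,\eta(W_1),\qquad a=L^2-1+\alpha,\qquad a'=L^2-E\Theta^2 .$$
Admissibility gives $E\Theta^2<1-\alpha$, so $a'>a>0$. The integrand of $\Theta$ satisfies $|\sigma_t|\le L$.

For a large integer $K$, consider the potential
$$U(z)=\min_{w\in\mathbb R^K,\ \|w\|^2=K}\Big(\sum_{i\le K}f_0(w_i)+\frac\rho2\|z-\sqrt\alpha\,w\|^2\Big).$$
The sum is nonnegative, so $\sqrt U$ is Lipschitz.

In (6), use the control of Section 3.1 independently in each coordinate. By (10), the final position is $\sqrt\alpha\,X+v_1/\rho$, where $X_i=\eta(W_1^i)$. Take $w=\sqrt KX/\|X\|$, or any admissible $w$ in the definition of $U$ if $X=0$. Then
$$E\|w-X\|^2=E(\|X\|-\sqrt K)^2\le\operatorname{Var}(\eta(Z)^2).$$
Also $E\|v_1\|^2\le\rho^2KE\Theta^2$, because $\chi\ge1/\rho$. Using (11) and the Cauchy–Schwarz inequality, we get
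$$\frac{p(U,\gamma)}K\le Ef_0(\eta(Z))+L^2p_1-a'p_0+O(K^{-1/2}), \tag{23}$$
where the implied constant depends on $\rho$ and $\eta$ but not on $\gamma$.

Let $\epsilon>0$ be small and $\ell=\epsilon n$. Let $A_1$ be $\ell\times n$, $A_2$ be $(\alpha-L^2\epsilon)n\times n$ and $g'\in\mathbb R^n$, all independent standard normal. Define
$$\mathcal V=\min_{x',w}\ f_n(x')+\frac1n\sum_{i\le\ell}f_0(w_i)+\frac\rho{2n}\Big(\|A_1x'-\sqrt\alpha\,w\|^2+\|A_2x'\|^2+\big(g'^Tx'+\sqrt{a'\epsilon n}\big)_+^2\Big).$$
Here $\|x'\|=1$, and $w\in\mathbb R^\ell$ consists of blocks of length $K$, each of squared norm $K$.

By (5), $E\mathcal V$ is at most the value $\mathcal E$ in which $U,u_1,u_0$ have the rates $\epsilon/K$, $\alpha-L^2\epsilon$ and $a'\epsilon/k$. Compare this with the value in which $u_1$ alone has rate $\alpha$. Lemma 3, together with (23), (9) and (4), gives
$$E\mathcal V\le\Xi_n(\alpha,0,0)+\epsilon Ef_0(\eta(Z))+O(K^{-1/2}+k^{-1})+o(1). \tag{24}$$
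In particular, for large $K$ and $k$, the expected sum of the three squares in $\mathcal V$ at the minimizer is $O(n/\rho)$.

We use this minimizer to build a point for program (2) in dimension $n'=n+\ell$, with parameters $(\alpha-t,0,t)$ and $t=a\epsilon/(1+\epsilon)$. That program has $(\alpha-L^2\epsilon)n+\ell$ equalities, and $tn'=a\epsilon n$.

Split its data as $A=(A',A'')$ and $g=(g',g'')$, where the second parts correspond to the last $\ell$ coordinates. Rotate the rows of $A$ by an orthogonal matrix depending only on $A''$, so that the equalities become
$$A_1x'=Tx'',\qquad A_2x'=0,\qquad T=(A''^TA'')^{1/2}.$$
The matrices $A_1,A_2$ are standard normal and independent of $T$, so we may take them to be those in $\mathcal V$. The usual bounds on Gaussian singular values give $\|\sqrt{\alpha n}\,T^{-1}-I\|=O(\sqrt\epsilon)$ with high probability. From here on, implied constants depend only on $\alpha$ and $\eta$.

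Let $(x',w)$ attain $\mathcal V$, and put $x''=\sqrt\alpha\,T^{-1}w$ and $x=(x',x'')$. Then
$$\|\sqrt n\,x''-w\|_1=O(\epsilon^{3/2}n),\qquad\|x\|^2=1+\epsilon+O(\epsilon^{3/2}).$$
The unit vector $\hat x=x/\|x\|$ thus satisfies $\sqrt{n'}\,\hat x=(1+O(\epsilon^{3/2}))\sqrt n\,x$. Since $f_0$ is Lipschitz,
$$(1+\epsilon)f_{n'}(\hat x)\le\mathcal V+O(\epsilon^{3/2}).$$

It remains to bound the violation at $\hat x$. We have $A_1x'-Tx''=A_1x'-\sqrt\alpha\,w$. For small $\epsilon$ we also have $a\|x\|^2\le a'$. So $V(\hat x)$ is at most $|g''^Tx''|$ plus the square root of the sum of the three squares in $\mathcal V$. The first term is $O(1)$ in expectation on the event considered, because $g''$ is independent of $x''$. Now (3) gives
$$(1+\epsilon)\,\Xi_{n'}(\alpha-t,0,t)\le E\mathcal V+O(\epsilon^{3/2}+\rho^{-1/2})+o(1).$$
Insert (24), and let $n\to\infty$, then $K,k\to\infty$, then $\rho\to\infty$. With $\bar\Xi=\limsup_n\Xi_n(\alpha,0,0)$, we arrive at
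$$(1+\epsilon)\limsup_nh_n(t)\le\bar\Xi+\epsilon Ef_0(\eta(Z))+O(\epsilon^{3/2}). \tag{25}$$

**Theorem 3** (Converse for separable objectives). *Let $f_n$ be as in (21), with any 1-Lipschitz $f_0$, and let $\alpha\in(0,1)$. The half rule holds at load $\alpha$ if and only if random duality is exact at load $\alpha$. If they fail, then*
$$\limsup_n\big(\Xi(\alpha,0,0)-\Xi(0,2\alpha,0)\big)>0 .$$

*Proof.* Exactness implies the half rule by (17). Conversely, suppose $\Gamma_n(0)\to0$. By (19), $\limsup_nh_n(t)\ge\bar\Xi-O(\epsilon^{5/2})$. Substituting this in (25) and dividing by $\epsilon$ gives
$$\bar\Xi\le Ef_0(\eta(Z))+O(\sqrt\epsilon).$$
Let $\epsilon\to0$ and take the infimum over admissible $\eta$. By (22), $\bar\Xi\le\liminf_n\Xi(0,0,\alpha)$. Together with (17), this is exactness. The last assertion follows from $\Gamma_n(0)\ge-o(1)$. ∎

### 5.2 An example: maximizing the $\ell_1$ norm

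Take $f_0(z)=1-|z|$, so that $f(x)=1-\|x\|_1/\sqrt n$. On the sphere, this is half the squared distance from $x$ to $\{\pm n^{-1/2}\}^n$. For $\alpha<2/\pi$, the point $-\operatorname{sign}(g)/\sqrt n$ satisfies the auxiliary constraint with high probability. So $\Xi(0,0,\alpha)\to0$.

Suppose (1) has a feasible point with $f(x)\le\epsilon$. With high probability the constraint matrix has norm at most $2.5\sqrt n$, so some vertex $z$ then has $V(z)^2\le16\epsilon n$. For each $\lambda>0$, the expected number of such vertices is at most
$$2^ne^{16\lambda\epsilon n}(1+2\lambda)^{-m_1/2}\Big(\tfrac12+\tfrac12(1+2\lambda)^{-1/2}\Big)^{m_2}.$$
If $\alpha_1>0$ or $\alpha_2>1$, this tends to zero when $\lambda$ is large and $\epsilon$ is then chosen small. We draw two conclusions.

First, random duality is not exact at any load $\alpha\in(0,2/\pi)$. By Theorem 3, throughout this range $2\alpha n$ inequalities are cheaper than $\alpha n$ equalities by an amount that does not tend to zero. For small $\alpha$ this also follows from the existence of binary solutions of $Bx\le0$ [17]. Theorem 3 covers $\alpha>1/2$ as well, where neither system has a nearly binary solution, and it requires no evaluation of either optimum.

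Second, let $\alpha\in(1/2,2/\pi)$ and consider the non-separable objective $\min\{f,\epsilon\}$ with $\epsilon$ small. Both $\Xi(\alpha,0,0)$ and $\Xi(0,2\alpha,0)$ tend to $\epsilon$, while $\Xi(0,0,\alpha)\to0$. Here the half rule holds and random duality is not exact. So the caps in Theorem 2 cannot be omitted.

## 6 Conclusion

We studied the combination $m_1+m_2/2$ in the random duality bound of [1] for objectives that need not satisfy any duality. We showed that dependence on this combination characterizes the exactness of the bound. For separable objectives the equivalence holds at each load. For arbitrary Lipschitz objectives it holds once the comparison is also made inside spherical caps, and the error of the bound is then controlled by the power $2/3$ of the observed saving.

The exponent 3 is optimal in the inequality between prices. We have not shown that the extremal functions $\gamma$ arise from actual objectives, so the optimality of the exponents in Theorems 1 and 2 remains open.
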